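# A short proof of the convergence of the tridiagonal QR algorithm with Wilkinson's shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an unreduced real symmetric tridiagonal matrix of order at least 3, any two consecutive QR steps with Wilkinson's shift, performed in exact arithmetic, multiply the last subdiagonal element by at most $(3/8)^{1/4}$. This is Wang's global convergence theorem, with the explicit constant $\omega=\sqrt{3/8}<0.613$ in place of his bound $0.675$. The proof uses only the last columns of $Q$ and $R$ and the arithmetic–geometric mean inequality. The same relations show that Wang's mixed shift strategy converges geometrically, and asymptotically at least cubically, for every positive value of its parameter.

*AMS classification:* 65F15; 15A18

*Keywords:* QR algorithm; Wilkinson shift; Global convergence; Symmetric tridiagonal matrices

## 1. Introduction

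Let

$$
T=\begin{bmatrix}
\alpha_1&\beta_1&&\\
\beta_1&\alpha_2&\ddots&\\
&\ddots&\ddots&\beta_{n-1}\\
&&\beta_{n-1}&\alpha_n
\end{bmatrix}
$$

be real, of order $n\ge3$, and unreduced, with signs normalized so that every $\beta_j>0$. One QR step with a real shift $\lambda$ produces the matrix $\hat T=Q^*TQ$ given by

$$
T-\lambda I=QR,\qquad \hat T-\lambda I=RQ. \tag{1.1}
$$

Here $Q$ is orthogonal, $R=(r_{ij})$ is upper triangular with nonnegative diagonal, and $^*$ denotes transposition. The matrix $\hat T$ is again symmetric tridiagonal, and its elements are marked with hats. If $\lambda$ is not an eigenvalue of $T$, every $\hat\beta_j$ is positive. If it is one, then $r_{nn}=\hat\beta_{n-1}=0$. These facts are standard [6, Chapter 8].

Repeating the step in exact arithmetic gives the iterates $T^{(1)}=T,\ T^{(2)},\ T^{(3)},\dots$, and *convergence* means $\beta_{n-1}^{(k)}\to0$. Should a shift equal an eigenvalue, the iteration stops and all later $\beta_{n-1}^{(k)}$ are taken to be zero. Three rules for the shift will occur.

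(1) *Rayleigh shift (R-shift).* Take $\lambda=\alpha_n$.

(2) *Wilkinson shift (W-shift).* Take the eigenvalue of the trailing $2\times2$ block of $T$ that is nearer to $\alpha_n$, or either one in a tie. The distances from $\alpha_n$ to the two eigenvalues have product $\beta_{n-1}^2$, so

$$
(\alpha_{n-1}-\lambda)(\alpha_n-\lambda)=\beta_{n-1}^2,\qquad |\alpha_n-\lambda|\le\beta_{n-1}. \tag{1.2}
$$

(3) *Mixed shift* [7]. Fix $\theta>0$. Take the R-shift when $\beta_{n-1}\le\theta\beta_{n-2}$, and the W-shift otherwise. The rule of Jiang and Zhang [4] is the case $\theta=1/\sqrt2$.

Wilkinson [8] proved that the W-shift always converges, and Dekker and Traub [2] obtained a linear rate. Hoffmann and Parlett [3] gave the proof that appears in [6, Section 8.10]. It bounds the residual of inverse iteration, deduces that $\beta_{n-2}\beta_{n-1}^2$ decreases geometrically, and then passes from this product back to $\beta_{n-1}$. Cuer [1] simplified the proofs of [3,4,8] by means of the Cauchy–Binet formula. Wang [7, Lemma 3.2 and Theorem 3.2] showed that the last subdiagonal element itself contracts over two steps:

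$$
\beta_{n-1}^{(k+2)}<\sqrt\omega\,\beta_{n-1}^{(k)}\quad\text{for a constant }\omega<0.675. \tag{1.3}
$$

His derivation uses the Schur parameterization of $Q$, expresses the characteristic polynomials of the leading submatrices in those parameters, applies their three-term recurrence, and maximizes the resulting functions in an appendix.

This note proves (1.3) directly from (1.1). We keep Wang's plan of composing the two inequalities

$$
\hat\beta_{n-2}\hat\beta_{n-1}\le\beta_{n-1}^2,\qquad \hat\beta_{n-1}^2\le\omega\,\beta_{n-2}\beta_{n-1}.
$$

The contribution lies in their proofs. The first is read off from one entry of the classical identity $(\hat T-\lambda I)^2=RR^*$. The second starts from the inverse iteration equation, as in [3], and is finished by one sum of squares. The whole argument consists of Sections 2.1 and 2.2, Lemma 3.2 and Theorem 3.1. The remaining material treats asymptotic rates and the mixed shift. For the latter we recover [7, Theorem 3.3] and remove the restriction $\theta<3\sqrt3/2$ from its geometric bound.

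## 2. Basic relations

### 2.1. The last column of $Q$

Write $\rho=r_{nn}$, and let $z,y,x$ be the last three components of the unit vector

$$
q=Qe_n=(\dots,z,y,x)^*.
$$

By symmetry $T-\lambda I=R^*Q^*$, and hence

$$
(T-\lambda I)q=R^*e_n=\rho e_n. \tag{2.1}
$$

The last row of $\hat T-\lambda I=RQ$ is $\rho$ times the last row of $Q$. It therefore has length $\rho$ and ends in $\rho x$. Its only other possibly nonzero entry is $\hat\beta_{n-1}$, so

$$
\hat\beta_{n-1}^2=(1-x^2)\rho^2. \tag{2.2}
$$

### 2.2. The last column of $R$

**Lemma 2.1.** *If $|\alpha_n-\lambda|\le\beta_{n-1}$, then $\hat\beta_{n-2}\hat\beta_{n-1}\le\beta_{n-1}^2$.*

**Proof.** The $(n-2,n)$ entry of $(\hat T-\lambda I)^2=(RQ)(RQ)^*=RR^*$ gives

$$
\hat\beta_{n-2}\hat\beta_{n-1}=r_{n-2,n}\,r_{nn}. \tag{2.3}
$$

Both factors on the right are components of $Re_n$. Their product is thus at most

$$
\tfrac12\|Re_n\|^2=\tfrac12\|(T-\lambda I)e_n\|^2=\tfrac12\bigl(\beta_{n-1}^2+(\alpha_n-\lambda)^2\bigr)\le\beta_{n-1}^2.\qquad\square
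$$

### 2.3. An estimate for the asymptotic rate

The next lemma is not needed for global convergence. Let $\delta$ be the least distance between two eigenvalues of $T$. It is positive because $T$ is unreduced, and it is the same for all the iterates.

**Lemma 2.2.** *If $|\alpha_n-\lambda|\le\beta_{n-1}\le\delta/6$, then $s:=\sqrt{1-x^2}\le2\beta_{n-1}/\delta$.*

**Proof.** Let $T_{n-1}$ be the leading principal submatrix of order $n-1$. By Weyl's inequality, a symmetric perturbation of spectral norm $\varepsilon$ moves each ordered eigenvalue of a symmetric matrix by at most $\varepsilon$. The eigenvalues of $\operatorname{diag}(T_{n-1},\alpha_n)$ are therefore at least $\delta-2\beta_{n-1}$ apart. Hence every eigenvalue of $T_{n-1}$ lies at distance at least $\delta-3\beta_{n-1}\ge\delta/2$ from $\lambda$.

Let $q'$ consist of the first $n-1$ components of $q$, so that $\|q'\|=s$. By (2.1),

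$$
(T_{n-1}-\lambda I)q'=-\beta_{n-1}x\,e_{n-1}.
$$

Taking norms gives $s\delta/2\le\beta_{n-1}$. $\square$

## 3. Convergence of the QR iteration

### 3.1. With the Rayleigh shift

We record one inequality for use in Section 3.3.

**Lemma 3.1.** *With the R-shift, $\hat\beta_{n-1}^2\bigl(\hat\beta_{n-2}^2+\hat\beta_{n-1}^2\bigr)\le\beta_{n-1}^4$. In particular, $\hat\beta_{n-1}<\beta_{n-1}$.*

**Proof.** By (2.2) and (2.3), the left side is at most $\rho^2(r_{n-2,n}^2+\rho^2)\le\|Re_n\|^4=\beta_{n-1}^4$. The last assertion follows because $\hat\beta_{n-2}>0$ whenever $\hat\beta_{n-1}>0$. $\square$

### 3.2. With the Wilkinson shift

From now on $\omega=\sqrt{3/8}=0.6123\ldots$.

**Lemma 3.2.** *With the W-shift, $\hat\beta_{n-1}^2\le\omega\,\beta_{n-2}\beta_{n-1}$.*

**Proof.** Put $t=(\alpha_n-\lambda)/\beta_{n-1}$. By (1.2), $|t|\le1$ and $t(\alpha_{n-1}-\lambda)=\beta_{n-1}$. Row $n$ of (2.1), and row $n-1$ multiplied by $t$, read

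$$
\rho=\beta_{n-1}(y+tx)=-t\beta_{n-2}z. \tag{3.1}
$$

Multiply these two expressions for $\rho$ and use (2.2):

$$
\hat\beta_{n-1}^2\le(1-x^2)\bigl(|xz|+|yz|\bigr)\,\beta_{n-2}\beta_{n-1}. \tag{3.2}
$$

The arithmetic–geometric mean inequality gives

$$
|xz|+|yz|\le\omega\bigl(2x^2+\tfrac13z^2\bigr)+\omega\bigl(y^2+\tfrac23z^2\bigr)\le\omega(1+x^2).
$$

Since $(1-x^2)(1+x^2)\le1$, the lemma follows. $\square$

**Theorem 3.1.** *Let $\{T^{(k)}\}$ be generated from $T$ with the W-shift. Then $\beta_{n-1}^{(k+2)}\le\sqrt\omega\,\beta_{n-1}^{(k)}$ for every $k\ge1$. Consequently $\beta_{n-1}^{(k)}\to0$.*

**Proof.** There is nothing to prove if $\beta_{n-1}^{(k+1)}=0$. Otherwise apply Lemma 3.2 to step $k+1$ and Lemma 2.1 to step $k$:

$$
\bigl(\beta_{n-1}^{(k+2)}\bigr)^2\le\omega\,\beta_{n-2}^{(k+1)}\beta_{n-1}^{(k+1)}\le\omega\bigl(\beta_{n-1}^{(k)}\bigr)^2.\qquad\square
$$

**Remark 3.1.** As long as $\beta_{n-1}^{(k)}>0$, Theorem 3.1 gives the strict inequality (1.3) with the constant $0.613$. Nothing is lost by bypassing the Schur parameters, since the factor $(1-x^2)(|xz|+|yz|)$ in (3.2) is the function estimated in [7, (A.1)], written in other variables. Theorems 3.1 and 3.2 remain true, with the same proofs, if $\omega$ is replaced by the exact maximum of this factor over the unit ball. The gain would be small: at $(x,y,z)=(2,4,5)/\sqrt{45}$ the factor equals $82/135>0.607$.

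**Remark 3.2.** By (3.1), $\rho\le\beta_{n-2}|z|\le\beta_{n-2}s$, and by (2.2), $\hat\beta_{n-1}=\rho s$. Lemma 2.2 then gives, for the W-shift,

$$
\hat\beta_{n-1}\le4\delta^{-2}\beta_{n-2}\beta_{n-1}^2\qquad\text{if }\beta_{n-1}\le\delta/6. \tag{3.3}
$$

As $\beta_{n-2}\le\|T\|$, this recovers Wilkinson's result that the rate is at least quadratic. A cubic rate cannot be asserted for all matrices in exact arithmetic, because Leite, Saldanha and Tomei [5] found examples with a strictly quadratic rate.

### 3.3. With the mixed shift

To shorten the formulas, write $b_k=\beta_{n-1}^{(k)}$ and $c_k=\beta_{n-2}^{(k)}$.

**Theorem 3.2.** *Let $\theta>0$, and let $\{T^{(k)}\}$ be generated from $T$ with the mixed shift.*

(a) *With $\mu=\max\{\omega,\ \theta^2/(1+\theta^2)\}<1$, we have $b_{k+2}^4\le\mu b_k^4$ for every $k\ge1$. Thus $b_k=O(\mu^{k/8})\to0$.*

(b) *If $b_k\le\delta/6$, then $b_{k+1}\le4\delta^{-2}\max\{1,1/\theta\}\,b_k^3$.*

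(c) *If $\theta\ge\omega$, then $b_{k+1}<b_k$ as long as $b_k>0$.*

**Proof.** We may assume $b_{k+1}>0$. Lemma 2.1 applies to both shifts, so $b_{k+1}c_{k+1}\le b_k^2$. If step $k$ uses the W-shift, then $c_k<b_k/\theta$, and Lemma 3.2 yields

$$
b_{k+1}^2<(\omega/\theta)\,b_k^2. \tag{3.4}
$$

(a) If step $k+1$ uses the W-shift, then $b_{k+2}^2\le\omega b_{k+1}c_{k+1}\le\omega b_k^2$, which suffices. If it uses the R-shift, then $b_{k+2}\le b_{k+1}\le\theta c_{k+1}$, and it is enough to show that $b_{k+1}^4\le\mu b_k^4$. There are two cases.

- Step $k$ uses the R-shift. Lemma 3.1 gives $(1+\theta^{-2})\,b_{k+1}^4\le b_k^4$.
- Step $k$ uses the W-shift. Multiplying (3.4) by $b_{k+1}^2\le\theta b_{k+1}c_{k+1}\le\theta b_k^2$ gives $b_{k+1}^4\le\omega b_k^4$.

(b) For the W-shift, use (3.3) and $c_k<b_k/\theta$. For the R-shift, the last row of (2.1) gives $\rho=b_ky\le b_ks$. Hence $b_{k+1}=\rho s\le b_ks^2\le4\delta^{-2}b_k^3$ by Lemma 2.2.

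(c) This is Lemma 3.1 for the R-shift and (3.4) for the W-shift. $\square$
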